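\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Sharp detection rates of generating-function tests\\ for count distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sharp quantitative continuity theorem for probability generating functions is proven. Suppose that the generating function of a count distribution is finite at $R>1$ and that the generating function of a second, arbitrary, count distribution is within $\delta$ of it on a subinterval of $[0,1]$. Then their total variation distance is at most $\delta^{\gamma}$, up to logarithmic factors, where $\gamma$ is an explicit harmonic measure and cannot be improved. The theorem determines the worst-case detection rate of goodness-of-fit tests based on the empirical generating function on $[0,1]$. For the Geometric and Borel families the rate is $n^{-\gamma/2+o(1)}$, about $n^{-0.105}$ for the Geometric distribution with unit mean. For the Poisson and Bell families it is $n^{-1/2+o(1)}$, and the leading term of the loss is found. Over its natural class of alternatives, the test of Di Noia et al., which only uses the mean and the proportion of zeros, attains these rates. No regular test based on the whole empirical generating function and finitely many sample averages improves on them.
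\end{abstract}

\section{Introduction}

Models for count data are often most easily handled through their probability generating function (p.g.f.). Since a count distribution is determined by its p.g.f.\ on any subinterval of $[0,1]$, the fit of a model can be assessed by comparing the empirical and the fitted p.g.f.\ there. This idea has produced a large number of tests (e.g., \citealt{KK,RPO,BH,JB}; see \citealt{GH} for a comparison). A second line of work restricts the alternatives by a sign condition on the p.g.f., so that a single asymptotically normal statistic becomes consistent \citep{MN,PW}. In particular, \citet{DN} consider the class $\Delta$ of distributions whose p.g.f.\ has a monotone ratio to that of the model with the same mean, and show that on $\Delta$ it is enough to count the zeros.

Consistency concerns one alternative at a time, and power under contiguous alternatives concerns one direction at a time. Neither tells how far from the model a distribution can be and still pass the test. Nor do they tell whether anything is lost on $\Delta$ by counting zeros instead of using the whole empirical p.g.f. Both questions lead to a problem in probability: if two p.g.f.s $f$ and $g$ differ by at most $\delta$ on a real interval, how large can the total variation distance be?

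If $f$ and $g$ are \emph{both} bounded on a disc of radius $R>1$, this is a classical problem of analytic continuation. The two-constants theorem gives a power of $\delta$ whose exponent is a harmonic measure (see \citealt{Ra}, and \citealt{DT,GHo,Tr} for recent quantitative work). That assumption is not available in testing, because the p.g.f.\ of the alternative may be infinite beyond $1$. All that is known is that its coefficients are non-negative. The closest result under a positivity constraint seems to be that of \citet{BG}. They find the worst-case exponent for the extrapolation of pairs of completely monotone functions along the real axis. When one of the two functions is fixed, which is the analogue of the present problem, they give optimality conditions and solve the case of a single exponential.

In this paper it is shown that non-negativity replaces the missing bound with no loss in the exponent. If $g(R)<\infty$, then the total variation distance is at most $\delta^{\gamma(R)}$ for \emph{every} p.g.f.\ $f$, up to logarithmic factors. For the interval $[0,1]$,
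\begin{equation}\label{gamma}
\gamma(R)=\int_1^R\frac{dt}{\sqrt{t(1+t)(R^2+t)}}\bigg/\int_0^R\frac{dt}{\sqrt{t(1+t)(R^2+t)}} .
\end{equation}
Matching upper and lower bounds are obtained for exponential, super-exponential and power tails. It follows that, for power series families with exponential tails, the tests based on a distance between p.g.f.s have detection rate $n^{-\gamma/2+o(1)}$, although $n^{-1/2}$ is attainable by other means. On $\Delta$, counting zeros has this same rate, and it is optimal among the tests that depend regularly on the empirical p.g.f.\ and on finitely many averages.

Several tools are borrowed. Blaschke products with zeros distributed according to an equilibrium measure are standard in rational approximation \citep{ST}. Bounding a probability by means of a function of constant sign is the method of Chebyshev, Markov and Stieltjes \citep{KS}. The passage from a modulus of continuity to a statistical rate follows \citet{DL}, and \citet{PSW} combine it with complex analysis of generating functions. The new step is the construction of the function of constant sign in Proposition \ref{key}.

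Section \ref{sec:prelim} introduces the notation and the exponent. The total variation bound and its sharpness are proven in Section \ref{sec:bound}. Section \ref{sec:tests} gives the detection rates, which are made explicit for some families in Section \ref{sec:fam}. Section \ref{sec:disc} concludes, and numerical values are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $P$ and $Q$ be distributions on $\bbN_0$, with probabilities $p_k$ and $q_k$ and p.g.f.s $f$ and $g$. Their total variation distance is
$$d(P,Q)=\frac12\sum_k|p_k-q_k|=\sum_k(q_k-p_k)^+ .$$
Fix $I=[a,b]$ with $0\le a<b\le1$, and let $\|H\|_{C^r(I)}=\max_{j\le r}\sup_I|H^{(j)}|$. A norm is called \emph{admissible} if, for some $C>0$ and $r\in\bbN_0$,
$$C^{-1}\int_I s^r|H(s)|\,ds\le\|H\|\le C\|H\|_{C^r(I)} .$$
Examples are the supremum norm and the $L^1$ and $L^2$ norms weighted by a non-negative power of $s$.

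For $R>1$, let $\omega_R$ be the continuous function on $\{|z|\le R\}$ which equals $1$ on $I$, vanishes on $\{|z|=R\}$ and is harmonic in between. The exponent of interest is
$$\gamma_I(R)=\omega_R(-1)\in(0,1).$$
To compute it, put $\Pi(z)=(a-z)(b-z)(R^2-az)(R^2-bz)$. In the disc slit along $I$ there is a branch of $\Pi^{-1/2}$ which is positive on $[-R,a)$. Since $\Pi(z)=z^2|z-a|^2|z-b|^2$ for $|z|=R$, the differential $\Pi^{-1/2}dz$ is purely imaginary along the circle as well as along $I$. Hence
$$\omega_R(z)={\rm Re}\int_{-R}^z\Pi^{-1/2}\bigg/\int_{-R}^a\Pi^{-1/2}.$$
In particular, $\gamma_I$ is continuous, and it is given by \eqref{gamma} when $I=[0,1]$. By the Riesz representation, there is a constant $V=V_I(R)>0$ such that
\begin{equation}\label{green}
\int G(z,s)\,\nu(ds)=V\omega_R(z),\qquad G(z,s)=\log\Big|\frac{R^2-sz}{R(s-z)}\Big|,
\end{equation}
where $\nu$ is the probability measure on $I$ with density proportional to $|\Pi|^{-1/2}$. This is the Green equilibrium measure of $I$ \citep[Section II.5]{ST}.

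For $R\ge R_0>1$, the density of $\nu$ is at most a constant, depending on $R_0$, times the arcsine density on $I$. As $R\to\infty$ the ratio of the two densities tends uniformly to $1$, and $G(z,s)=\log R-\log|z-s|+O(R^{-2})$ for $|z|\le1$. The arcsine average of $\log|z-s|$ is $\log\{(b-a)/4\}$ for $z\in I$ and $\log\{\Lambda(b-a)/4\}$ for $z=-1$, where
$$\Lambda=x+\sqrt{x^2-1},\qquad x=\frac{2+a+b}{b-a}.$$
Therefore
\begin{equation}\label{largeR}
V=\log\frac{4R}{b-a}+o(1),\qquad V\,(1-\gamma_I(R))\to\log\Lambda\qquad(R\to\infty).
\end{equation}
For $I=[0,1]$ one has $\Lambda=(1+\sqrt2)^2$.

The sharpness results use the following condition on the tail of $Q$.
\begin{itemize}
\item[(T)] All $q_k$ are positive and $\log(1/q_k)\sim k\ell(k)$, where $\ell$ is a positive, continuous, non-decreasing and slowly varying function.
\end{itemize}
Under (T), the radius of convergence of $g$ is $R_Q=e^{\ell(\infty)}\in(1,\infty]$. Let $m_\delta$ be the solution of $m\ell(m)=\log(1/\delta)$ and define
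$$\kappa(\delta)=\begin{cases}(1-\gamma_I(R_Q))\log(1/\delta)&\text{if }R_Q<\infty,\\ m_\delta\log\Lambda&\text{if }R_Q=\infty.\end{cases}$$
As $\delta\to0$, $\kappa(\delta)\to\infty$. Moreover, since $\ell$ is non-decreasing, $\kappa(\delta')\sim\kappa(\delta)$ whenever $\log\delta'\sim\log\delta$.

\section{The total variation bound}\label{sec:bound}

The first proposition bounds from one side each of the differences $q_k-p_k$, with no assumption on $P$.

\begin{proposition}\label{key}
Let $R\ge1$, $g(R)<\infty$ and $a<s_1<\dots<s_m\le b$, with $s_m<R$. Put
$$B(z)=\prod_{j=1}^m\frac{R(s_j-z)}{R^2-s_jz},\qquad A=\sum_{j=1}^m\frac1{|B'(s_j)|},\qquad N=\max\Big\{2,m,R,\frac1{s_1-a}\Big\}.$$
There is an absolute constant $c$ such that, if $\int_I|f-g|\le\delta$, then for every $k\ge1$
\begin{equation}\label{keyineq}
(q_{k-1}-p_{k-1})\int_0^R\frac{t^{k-1}}{B(-t)}\,dt\le N^c\big(g(R)+A\delta\big).
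\end{equation}
\end{proposition}

\begin{proof}
Write $u\lesssim v$ when $u\le N^cv$ for an absolute constant $c$. The aim is to construct a Mellin transform $\Psi$ of a function supported in $I$ which is large and negative at $k$, while $0\le\Psi(j)\lesssim R^j$ at all the other positive integers.

\emph{Step 1: an exponential sum.} One has $|B|=1$ on $\{|z|=R\}$. For $t\in[0,1]$, the factors of $B(-Rt)$ are $(t+s_j/R)/(1+ts_j/R)$. Thus $B(-Rt)$ increases with $t$, and
\begin{equation}\label{Bneg}
t^m\le B(-Rt)\le1,\qquad B(0)\ge N^{-2m}.
\end{equation}
Consider the entire function
$$F(\zeta)=R^{-\zeta}\sum_{j=1}^m\frac{s_j^{\zeta-1}}{B'(s_j)} .$$
It is real on the real axis, where it has finitely many zeros. Apply the residue theorem to $z^{\zeta-1}/B(z)$ in the disc of radius $R$ slit along $[-R,0]$. For ${\rm Re}\,\zeta>0$ this gives
\begin{equation}\label{split}
F(\zeta)=\alpha(\zeta)-\frac{\sin\pi\zeta}{\pi}\,\beta(\zeta),
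\end{equation}
where
$$\alpha(\zeta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta\zeta}}{B(Re^{i\theta})}\,d\theta,\qquad \beta(\zeta)=\int_0^1\frac{t^{\zeta-1}}{B(-Rt)}\,dt .$$
Clearly $|\alpha(\zeta)|\le e^{\pi|{\rm Im}\,\zeta|}$ and $|\beta(\zeta)|\le\beta({\rm Re}\,\zeta)$, while $|\alpha'|\le\pi/2$ on the real axis. On $(0,\infty)$ the function $\beta$ is decreasing and log-convex, with $\beta(1/4)\le4/B(0)$ and $\beta(1/2)\ge2$. Hence
\begin{equation}\label{logder}
0\le-\beta'(x)\le\tau\beta(x)\quad(x\ge1/2),\qquad\text{where }\tau=4\log\frac{2}{B(0)} .
\end{equation}
By \eqref{Bneg}, $4\log2\le\tau\lesssim1$. Put $\eta=1/(10\tau)$, so that $\pi\eta<0.114$.

The positive integers $j$ with $\beta(j)\ge20\tau$ form a possibly empty set $\{1,\dots,K\}$, and $K\le m$ because $\beta(m+1)\le1$. The integral in \eqref{keyineq} equals $R^k\beta(k)$. If $k>K$, the left-hand side of \eqref{keyineq} is at most $20\tau R^kq_{k-1}\lesssim g(R)$. From now on let $k\le K$.

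\emph{Step 2: behaviour near the integers.} Let $j\le K$ and let $x$ be real with $|x-j|\le\eta$. By \eqref{split} and \eqref{logder},
\begin{equation}\label{Fder}
|F'(x)|\ge(\cos\pi\eta-\eta\tau)\beta(x)-\frac\pi2\ge0.89\,e^{-0.1}\beta(j)-\frac\pi2\ge\frac{\beta(j)}2 .
\end{equation}
Since $|F(j)|\le1\le\eta\beta(j)/2$, the function $F$ has a simple real zero $x_j$ with $|x_j-j|\le\eta$. If instead $j>K$, then for complex $\zeta$ with $|\zeta-j|\le\eta$,
\begin{equation}\label{Fsmall}
|F(\zeta)|\le e^{\pi\eta}+\frac{\sinh\pi\eta}{\pi}\,e^{0.1}\,20\tau\le4 .
\end{equation}

\emph{Step 3: moving the zeros.} Let $y_1<\dots<y_{2l}$ be the zeros of odd multiplicity of $F$ in $(K+\frac12,\infty)$, with $y_{2l}=\infty$ appended if their number is odd. Define
$$\rho(\zeta)=\prod_{j\le K,\ j\ne k}\frac{1-\zeta/j}{1-\zeta/x_j}\ \prod_{i=1}^{l}\frac{1-\zeta/y_{2i}}{1-\zeta/y_{2i-1}} .$$
Then $F\rho$ is entire, it vanishes at $x_k$ and at every $j\in\{1,\dots,K\}\setminus\{k\}$, and it does not change sign on $(K+\frac12,\infty)$.

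The intervals joining the pole and the zero of each factor of $\rho$ are disjoint. Let $S\subset[\frac12,\infty)$ be their union. For $\zeta\notin S$ put $D=\min\{1,{\rm dist}(\zeta,S)\}$ and $Z=1+|\zeta|$. The derivative of $\log(1-\zeta/t)$ with respect to $t$ is $(t-\zeta)^{-1}-t^{-1}$, so that
\begin{align*}
\big|\log|\rho(\zeta)|\big|&\le\int_S\Big|\frac1{t-\zeta}-\frac1t\Big|\,dt
\le\int_{2Z}^\infty\frac{2Z}{t^2}\,dt+\int_{1/2}^{2Z}\frac{dt}t+\int_{-3Z}^{3Z}\frac{du}{\max\{|u|,D\}}\\
&=3+\log(4Z)+2\log(3Z/D).
\end{align*}
Thus, however many zeros have been moved,
\begin{equation}\label{rho}
|\rho(\zeta)|^{\pm1}\le750\,(1+|\zeta|)^3D^{-2}.
\end{equation}

\emph{Step 4: the function $\Psi$.} With $\iota\in\{0,1\}$, consider the entire function
$$\Psi(\zeta)=\pm R^\zeta F(\zeta)\rho(\zeta)\,\frac{(\zeta-K-\frac12)^\iota}{\zeta-x_k}\,\Big(\frac{1-e^{-\zeta/(5N)}}{\zeta}\Big)^5 .$$
At $\zeta=k$, the modulus of $F(\zeta)/(\zeta-x_k)$ is at least $\beta(k)/2$ by \eqref{Fder}. Also, \eqref{rho} holds there with $D\ge1/2$, and the last factor is at least $(10N)^{-5}$ because $k\le N$. In particular $\Psi(k)\neq0$. Choose the sign so that $\Psi\ge0$ on $(K+\frac12,\infty)$, and then choose $\iota$ so that $\Psi(k)<0$. It follows that
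\begin{equation}\label{P1}
R^k\beta(k)\lesssim-\Psi(k),\qquad\Psi(j)=0\quad(1\le j\le K,\ j\ne k).
\end{equation}
For $j>K$, the value of the subharmonic function $\log|F\rho|$ at $j$ is at most its mean over the circle $\zeta=j+\eta e^{i\theta}$. On this circle \eqref{Fsmall} holds and $D\ge\eta|\sin\theta|$. As the mean of $\log|\sin\theta|$ is $-\log2$, \eqref{rho} gives $|(F\rho)(j)|\lesssim j^3$. Therefore
\begin{equation}\label{P2}
0\le\Psi(j)\lesssim R^j\qquad(j>K).
\end{equation}
On the imaginary axis $|F|\le A/s_1\le NA$ and $D\ge1/2$, whence $|\Psi(iy)|\lesssim A(1+|y|)^{-2}$. So the function
$$\varphi(s)=\frac1{2\pi}\int_{\bbR}\Psi(iy)s^{-iy}\,dy\qquad(s>0)$$
satisfies $|\varphi|\lesssim A$. Now $\Psi$ is the product of a rational function which is $O(|\zeta|^{-5})$ at infinity and of a finite linear combination of functions $t^\zeta$ with $t\in[s_1e^{-1/N},s_m]$. Closing the contour to the right if $s>s_m$, and to the left if $s<s_1e^{-1/N}$, shows that $\varphi$ vanishes outside this interval. The interval is contained in $I$, since $s_1e^{-1/N}\ge s_1-1/N\ge a$. By Fourier inversion and analytic continuation, $\Psi(\zeta)=\int_Is^{\zeta-1}\varphi(s)\,ds$ for every $\zeta$.

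\emph{Step 5: conclusion.} By Fubini's theorem,
$$\sum_{j\ge1}(p_{j-1}-q_{j-1})\Psi(j)=\int_I(f-g)\varphi .$$
Using \eqref{P1}, \eqref{P2} and $p_{j-1}\ge0$,
$$(q_{k-1}-p_{k-1})|\Psi(k)|\le\Big|\int_I(f-g)\varphi\Big|+\sum_{j>K}q_{j-1}\Psi(j)\lesssim A\delta+g(R).$$
Together with the first part of \eqref{P1}, this proves \eqref{keyineq}.
\end{proof}

The main inequality is obtained by placing the points $s_j$ at the quantiles of $\nu$.

\begin{theorem}\label{main}
Let $R>1$ and $\gamma=\gamma_I(R)$. If $g(R)\le M$ and $P$ is any count distribution such that $\int_I|f-g|\le\delta$, where $0<\delta\le1$, then
$$d(P,Q)\le C\,M^{1-\gamma}\,\delta^{\gamma}\,\log^c(eM/\delta).$$
Here $c$ is an absolute constant and $C$ depends only on $I$ and $R$.
\end{theorem}

\begin{proof}
Let $m\ge1$ and $R\ge R_0>1$, and define $s_0,\dots,s_m\in I$ by $\nu([a,s_j])=j/m$. Proposition \ref{key} is applied to $s_1,\dots,s_m$. The comparison with the arcsine density gives $N\le Cm^2R$, with $C$ depending only on $I$ and $R_0$.

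For real $x$, the non-negative function $G(x,s)$ decreases as $s$ moves away from $x$. For $i\ne j$, the value $G(s_j,s_i)$ is therefore at most the $\nu$-average of $G(s_j,\cdot)$ over $[s_{i-1},s_i]$ if $i>j$, and over $[s_i,s_{i+1}]$ if $i<j$. By \eqref{green}, $\sum_{i\ne j}G(s_j,s_i)\le mV$, and so
$$|B'(s_j)|\ge\frac{R}{R^2-s_j^2}\,e^{-mV},\qquad A\le mRe^{mV}.$$
Likewise, $\sum_{j=0}^{m-1}G(-1,s_j)\ge mV\gamma$. Since $G(-1,s_0)\le\log R$, it follows that $B(-1)\le Re^{-mV\gamma}$.

The integral in \eqref{keyineq} is at least $1/(kB(-1))$, as is seen by restricting it to $[0,1]$. Use \eqref{keyineq} for $k\le m$. For the remaining terms, \eqref{Bneg} gives $\sum_{k\ge m}q_k\le g(R)R^{-m}\le g(R)B(-1)$. Summing the positive parts of $q_k-p_k$,
\begin{equation}\label{master}
d(P,Q)\le C(mR)^c\,e^{mV(1-\gamma)}\big(g(R)e^{-mV}+\delta\big),
\end{equation}
with $c$ absolute and $C$ depending only on $I$ and $R_0$. It remains to take $m=\lceil V^{-1}\log(eM/\delta)\rceil$.
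\end{proof}

The next proposition expresses the bound in terms of $\kappa$. It allows the reference distribution to vary slightly, as is needed for a composite null hypothesis.

\begin{proposition}\label{upper}
Let $Q$ satisfy {\rm(T)} and let $r\in\bbN_0$, $\delta_n\to0$ and $t_n\to1$. Let $P_n$ and $Q_n$ have p.g.f.s $f_n$ and $g_n$ such that $g_n(t)\le2g(t_nt)$ for $t\ge1$ and $\int_Is^r|f_n-g_n|\,ds\le\delta_n$. Then
$$d(P_n,Q_n)\le\delta_n\,e^{(1+o(1))\kappa(\delta_n)} .$$
\end{proposition}

\begin{proof}
Shifting both distributions by $r$ multiplies their p.g.f.s by $s^r$ and preserves their distance. So Theorem \ref{main} and \eqref{master} apply with $R^rg_n(R)$ in place of $g(R)$. If $R_Q<\infty$, then $g_n(R)$ is eventually bounded for each $R<R_Q$, and the claim follows from Theorem \ref{main} and the continuity of $\gamma_I$.

If $R_Q=\infty$, fix $\eps\in(0,1/10)$ and set $m=\lceil(1+3\eps)m_{\delta_n}\rceil$ and $2R=e^{(1-\eps)\ell(m)}$. For large $n$, (T) gives $\log(1/q_k)\ge(1-\eps/2)k\ell(m)$ for all $k\ge\eps m$. Hence $g(2R)\le(2R)^{\eps m}+1$. Since $e^V\ge2R$ eventually, by \eqref{largeR},
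$$g_n(R)e^{-mV}\le4(2R)^{-(1-\eps)m}=4e^{-(1-\eps)^2m\ell(m)}\le4\delta_n .$$
Moreover, $mR=e^{o(m)}$. Thus \eqref{master} and \eqref{largeR} give $d(P_n,Q_n)\le\delta_n\Lambda^{m+o(m)}$, and $\eps$ is arbitrary.
\end{proof}

The bound is attained by perturbations which, in addition, preserve any finite list of expectations.

\begin{proposition}\label{lower}
Let $Q$ satisfy {\rm(T)}, let $u_1,\dots,u_J$ be $Q$-integrable real functions, and let $r\in\bbN_0$ and $\eps\in(0,1)$. For every small $\delta$ there is a power series $H(z)=\sum_kh_kz^k$ with real coefficients such that
$$\sum_kh_ku_i(k)=0\quad(i\le J),\qquad\|H\|_{C^r(I)}\le\delta,\qquad\sum_k|h_k|\ge\delta\,e^{(1-\eps)\kappa(\delta)},$$
and $\sup_k|h_k|/q_k\to0$ as $\delta\to0$.
\end{proposition}

\begin{proof}
Take $H=UH_0$, where $H_0$ is specified below in terms of a large integer $m$, and $U$ is a real polynomial of degree at most $J$ whose coefficients have absolute sum $1$. The $J$ orthogonality conditions are linear and homogeneous in the $J+1$ coefficients of $U$, so they can be satisfied. By Lagrange interpolation, the maximum of $|U|$ on $I_m=[-1,-1+1/m]$ is at least a constant times $m^{-J}$. Hence
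\begin{equation}\label{l1}
\sum_k|h_k|\ge\max_{I_m}|H|\ge e^{-o(m)}\min_{I_m}|H_0| .
\end{equation}

Suppose that $R_Q<\infty$. Fix $R>R_Q$ and $\eps'>0$, let $m=\lceil(1+\eps')V^{-1}\log(1/\delta)\rceil$, and take $H_0=B/m$ with $B$ as in the proof of Theorem \ref{main}. By Cauchy's estimates and (T), $|h_k|\le R^{J-k}/m\le Cq_k/m$. The empirical measure of the points $s_j$ converges weakly to $\nu$. By \eqref{green}, $m^{-1}\log|B|\to-V\omega_R$ locally uniformly in the slit disc. Cauchy's formula on contours arbitrarily close to $I$ then gives $\|H\|_{C^r(I)}\le e^{-mV+o(m)}\le\delta$, while \eqref{l1} gives
$$\sum_k|h_k|\ge\delta^{(1+\eps')\gamma_I(R)+o(1)} .$$
It suffices to take $\eps'$ and $R-R_Q$ small.

Suppose that $R_Q=\infty$. Let $\eps'=\eps/3$, $m=\lceil(1-\eps')m_\delta\rceil$ and
$$H_0(z)=\delta\Lambda^{-\eps'm}\,T_m\Big(\frac{2z-a-b}{b-a}\Big),$$
where $T_m$ is the Chebyshev polynomial. Markov's inequality for derivatives of polynomials gives $\|H\|_{C^r(I)}\le\delta$ for small $\delta$. The coefficients $h_k$ vanish for $k>m+J$ and are bounded in modulus by $\delta C^m=\delta^{1-o(1)}$, whereas $\min_{k\le m+J}q_k\ge\delta^{1-\eps'+o(1)}$. Finally, $|H_0|=\delta\Lambda^{(1-\eps'+o(1))m}$ on $I_m$, and \eqref{l1} completes the proof.
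\end{proof}

\begin{theorem}\label{modulus}
For an admissible norm, let $\Omega_Q(\delta)$ be the supremum of $d(P,Q)$ over all count distributions $P$ with $\|f-g\|\le\delta$. As $\delta\to0$, the following hold.
\begin{itemize}
\item[(a)] Under {\rm(T)} with $R_Q<\infty$, $\ \Omega_Q(\delta)=\delta^{\gamma_I(R_Q)+o(1)}$.
\item[(b)] Under {\rm(T)} with $R_Q=\infty$, $\ \Omega_Q(\delta)=\delta\,\Lambda^{(1+o(1))m_\delta}$.
\item[(c)] If $q_k\asymp(k+1)^{-\xi-1}$ with $\xi>0$, $\ \Omega_Q(\delta)\asymp(\log(1/\delta))^{-\xi}$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Proposition \ref{upper} with $Q_n=Q$ and from Proposition \ref{lower} with $u_1=1$ and $p_k=q_k+h_k$.

For the upper bound in (c), shift the distributions as before and use Proposition \ref{key} with $R=1$ and $m$ equally spaced points spanning the middle third of $I$. Since $|B'(s_j)|\ge\prod_{i\ne j}|s_i-s_j|$, there are positive constants such that $A\le e^{c_0m}$ and $B(-1/2)\le e^{-c_1m}$. The integral in \eqref{keyineq} is at least $2^{-k}e^{c_1m}/k$. For a suitable $c_2>0$ and large $m$, this exceeds $e^{c_2m}$ whenever $k\le c_2m+1$. With $m=\lfloor c_0^{-1}\log(1/\delta)\rfloor$,
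$$d(P,Q)\le Cm^ce^{-c_2m}+\sum_{k>c_2m}q_k=O(m^{-\xi}).$$
For the lower bound, put $q_*=\min_{k<2m}q_k$ and
$$H(z)=q_*\Big(\frac{1-z}2\Big)^m\sum_{j<m}(-z)^j .$$
The coefficients of $H$ alternate in sign, are at most $q_*$ in modulus and have sum zero. So $f=g+H$ is a p.g.f., and $d(P,Q)=H(-1)/2=mq_*/2\asymp m^{-\xi}$. Since $|H|\le2^{-m}$ on $[0,1]$, Markov's inequality gives $\|H\|\le\delta$ for $m=\lceil2\log(1/\delta)\rceil$ and small $\delta$.
\end{proof}

\begin{remark}
Part (a), with $R_Q$ slightly larger than $R$, shows that the exponent in Theorem \ref{main} cannot be increased for any $I$ and $R$.
\end{remark}

\section{Asymptotic behaviour under least favourable alternatives}\label{sec:tests}

From now on $I=[0,1]$. Let $\cM$ be a power series family, that is, let its probabilities be proportional to $v_k\theta^k$, where all $v_k$ are positive, $0<\theta<\theta^*$, and $\theta^*$ is the radius of convergence of $\sum_kv_k\theta^k$. The mean $\mu$ is a smooth function of $\theta$ with positive derivative, so the members of $\cM$ and their p.g.f.s can be denoted by $Q_\mu$ and $g_\mu$. Fix $\mu_0$, corresponding to $\theta_0$, and assume that $Q=Q_{\mu_0}$ satisfies (T). Then $R_Q=\theta^*/\theta_0$.

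The null hypothesis is $H_0:P\in\cM$, and the size of a departure from it is $d(P,\cM)=\inf_\mu d(P,Q_\mu)$. Following \citet{DN}, let $\Delta$ be the class of distributions $P\notin\cM$ such that $(f/g_\mu)'$ does not change sign on $[0,1]$, where $\mu$ is the mean of $P$. Given a random sample $X_1,\dots,X_n$ with mean $\widehat\mu_n$ and empirical p.g.f.\ $\widehat f_n$, consider
$$Z_n=\sqrt n\,\frac{g_{\widehat\mu_n}(0)-\widehat f_n(0)}{\sigma(\widehat\mu_n)},\qquad S_n=\sqrt n\,\|\widehat f_n-g_{\widehat\mu_n}\| .$$
The first is the statistic of \citet{DN}. The positive continuous function $\sigma$ is chosen so that $Z_n$ is asymptotically standard normal under $H_0$. The second is the omnibus statistic associated with any admissible norm. Both are bounded in probability under $H_0$.

The lower bound holds for a much wider class of tests. Given $r\in\bbN_0$ and $Q$-square-integrable functions $u_1,\dots,u_J$, with sample averages $\bar u_{i,n}$, put
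$$W_n=\sqrt n\,\big(\widehat f_n-g,\ \bar u_{1,n}-{\rm E}_Qu_1,\ \dots,\ \bar u_{J,n}-{\rm E}_Qu_J\big)\in C^r([0,1])\times\bbR^J .$$
Under $Q$, $W_n$ converges in distribution to a Gaussian element $W$, as is checked in the proof below. A test is called \emph{regular} at $Q$ if, for some such $W_n$, it rejects when $\Phi_n(W_n)>0$, where
\begin{itemize}
\item $\Phi_n$ and $\Phi$ are measurable, and $\Phi_n(w_n)\to\Phi(w)$ along every subsequence on which possible values $w_n$ of $W_n$ converge to a limit $w$;
\item $\Phi(W)$ has no atom at zero.
\end{itemize}
This is the usual setting of the continuous mapping theorem. By the Delta Method it includes the tests based on $Z_n$ and $S_n$, the test of \citet{BH}, dispersion tests, smooth tests of fixed order and chi-squared tests with finitely many fixed classes. In each case the critical value is required to converge to a continuity point of the limiting null distribution. It may depend on $\widehat\mu_n$, as in the parametric bootstrap.

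For $-1<\eps<1$, define
$$d_n(\eps)=n^{-1/2}\exp\big\{(1+\eps)\,\kappa(n^{-1/2})\big\}.$$
When $R_Q<\infty$, this is $n^{-\gamma/2+\eps(1-\gamma)/2}$ with $\gamma=\gamma(R_Q)$.

\begin{theorem}\label{rates}
Let $\eps\in(0,1)$, and let the sample of size $n$ be drawn from $P_n$.
\begin{itemize}
\item[(i)] Suppose that the distributions $P_n$ have bounded second moments, that their means converge to $\mu_0$, and that $d(P_n,\cM)\ge d_n(\eps)$. Then $S_n\to\infty$ in probability. If moreover $P_n\in\Delta$, then $|Z_n|\to\infty$ in probability.
\item[(ii)] For every test which is regular at $Q$ there are, for large $n$, distributions $P_n\in\Delta$ with mean $\mu_0$, bounded second moments and $d(P_n,\cM)\ge d_n(-\eps)$, under which the probability of rejection has the same limit as under $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\mu_n$ and $f_n$ be the mean and the p.g.f.\ of $P_n$, let $\theta_n$ correspond to $\mu_n$, and put $t_n=\theta_n/\theta_0$. Then $t_n\to1$ and $g_{\mu_n}(t)=g(t_nt)/g(t_n)\le2g(t_nt)$ for large $n$. If $\int_0^1|f_n-g_{\mu_n}|\le Cn^{-1/2}$ along a subsequence, Proposition \ref{upper} would give $d(P_n,Q_{\mu_n})<d_n(\eps)$ eventually along it. Therefore
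\begin{equation}\label{signal}
\sqrt n\int_0^1|f_n-g_{\mu_n}|\to\infty .
\end{equation}
Now ${\rm E}|\widehat f_n(s)-f_n(s)|\le n^{-1/2}$ for each $s\in[0,1]$. By Chebyshev's inequality $\widehat\mu_n-\mu_n=O_P(n^{-1/2})$, so that $\sup_{[0,1]}|g_{\widehat\mu_n}-g_{\mu_n}|=O_P(n^{-1/2})$. The proof of \eqref{signal} also applies with the weight $s^r$, and hence $S_n\to\infty$ in probability.

If $P_n\in\Delta$, the ratio $f_n/g_{\mu_n}$ is monotone and equals $1$ at $s=1$. As in \citet{DN}, its deviation from $1$ is controlled by its value at zero:
$$\sup_{[0,1]}|f_n-g_{\mu_n}|\le\frac{|f_n(0)-g_{\mu_n}(0)|}{g_{\mu_n}(0)} .$$
By \eqref{signal}, $\sqrt n\,|f_n(0)-g_{\mu_n}(0)|\to\infty$. Since $\sigma(\widehat\mu_n)\to\sigma(\mu_0)$ in probability, the claim on $Z_n$ follows.

(ii) Without loss of generality $r\ge2$. Put $\delta_n=n^{-1/2}/\kappa(n^{-1/2})$. Apply Proposition \ref{lower} with $\delta_n$ and $\eps/2$ to the functions $1$, $k$, $u_1(k),\dots,u_J(k)$, and call $H_n$ the resulting series. With $C_0=1/q_0+\mu_0/q_0^2$, define
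$$f_n(s)=g(s)+H_n(s)+C_0\delta_n(1-s)^2 .$$
The coefficients $p_{n,k}$ of $f_n$ satisfy $\sup_k|p_{n,k}/q_k-1|\to0$, and $H_n(1)=H_n'(1)=0$. So, for large $n$, $f_n$ is the p.g.f.\ of a distribution $P_n$ with mean $\mu_0$ and $p_{n,k}\le2q_k$.

On $[0,1]$, both $|H_n(s)|$ and $|H_n'(s)|$ are at most $\delta_n(1-s)$. Since $q_0\le g\le1$ and $0\le g'\le\mu_0$,
$$\Big|\Big(\frac{H_n}g\Big)'(s)\Big|\le C_0\delta_n(1-s),\qquad\frac{d}{ds}\,\frac{(1-s)^2}{g(s)}\le-2(1-s).$$
Thus $(f_n/g)'\le0$.

Next, there is a constant $C$ such that $d(Q_\mu,Q)\le C|g_\mu(0)-q_0|$ for all $\mu$. Near $\mu_0$ this holds because $d(Q_\mu,Q)=O(|\mu-\mu_0|)$ and $g_\mu(0)$ has a negative derivative in $\mu$. Away from $\mu_0$ it holds because $g_\mu(0)$ is strictly decreasing. As $|g_\mu(0)-q_0|\le d(P_n,Q_\mu)+O(\delta_n)$, the triangle inequality gives
$$(1+C)\,d(P_n,\cM)\ge d(P_n,Q)-O(\delta_n)\ge\tfrac12\delta_ne^{(1-\eps/2)\kappa(\delta_n)}-O(\delta_n).$$
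Since $\kappa(\delta_n)\sim\kappa(n^{-1/2})\to\infty$, it follows that $d(P_n,\cM)\ge d_n(-\eps)$ for large $n$. In particular, $P_n\in\Delta$.

It remains to show that $W_n$ has the same limit under $P_n$ as under $Q$. Let $\widehat p_k$ be the sample frequencies, $Y_{n,k}=\sqrt n(\widehat p_k-p_{n,k})$ and $e_k=(s^k,u_1(k),\dots,u_J(k))$. Then $W_n$ differs from $\sum_kY_{n,k}e_k$ by a non-random term of norm $O(\sqrt n\,\delta_n)=o(1)$. For fixed $L$, the Lindeberg theorem shows that $(Y_{n,k})_{k\le L}$ converges to a centred Gaussian vector with covariances $q_jI_{\{j=k\}}-q_jq_k$. Moreover,
$${\rm E}\Big\|\sum_{k>L}Y_{n,k}s^k\Big\|_{C^r}\le\sum_{k>L}k^r\sqrt{2q_k},\qquad{\rm E}\Big(\sum_{k>L}Y_{n,k}u_i(k)\Big)^2\le2\sum_{k>L}q_ku_i(k)^2 .$$
Both bounds are independent of $n$ and vanish as $L\to\infty$. Hence $W_n$ converges in distribution to a Gaussian element $W$ whose law depends only on $Q$. The same argument applies with $P_n=Q$. By the extended continuous mapping theorem \citep[Theorem 18.11]{vdV}, in both cases the probability of rejection converges to that of the event $\{\Phi(W)>0\}$.
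\end{proof}

\begin{remark}
The loss in (ii) is due to the tests and not to the testing problem. For distributions with bounded second moments, the Cauchy--Schwarz inequality gives ${\rm E}\sum_k|\widehat p_k-p_k|\le n^{-1/2}\sum_k\sqrt{p_k}=O(n^{-1/2})$. So, if $\widehat P_n$ is the empirical distribution, $\sqrt n\,d(\widehat P_n,\cM)$ is bounded in probability under $H_0$ and diverges as soon as $\sqrt n\,d(P_n,\cM)\to\infty$. This classical minimum distance test thus has limiting power one against the alternatives in (ii). Minimax results for a simple null hypothesis are given by \citet{VV} and \citet{BW}.
\end{remark}

\section{The detection rate for some families of distributions}\label{sec:fam}

In view of Theorem \ref{rates}, $d_n(o(1))$ is referred to as the detection rate. The exponent \eqref{gamma} satisfies $\gamma(R)\sim(\log R)/\pi$ as $R\downarrow1$. Some values are reported in Table \ref{tab}.

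\subsection{Shifted Borel family}
Here $q_k=e^{-\lambda(k+1)}(\lambda(k+1))^k/(k+1)!$ with $\lambda=\mu/(1+\mu)$. This is a power series family with $\theta=\lambda e^{-\lambda}$ and $\theta^*=1/e$. By Stirling's formula, (T) holds with
$$R_Q=\Big(1+\frac1\mu\Big)e^{-1/(1+\mu)} .$$
The detection rate is $n^{-\gamma(R_Q)/2+o(1)}$, about $n^{-0.031}$ for $\mu=1$. As $\mu\to\infty$, $\gamma(R_Q)\sim1/(2\pi\mu^2)$.

\subsection{Geometric family}
Here $q_k=(1-\theta)\theta^k$ with $\theta=\mu/(1+\mu)$, so that $R_Q=1+1/\mu$ and $\gamma(R_Q)\sim1/(\pi\mu)$ as $\mu\to\infty$. For $\mu=1$ the detection rate is about $n^{-0.105}$. Equivalently, the sample size needed to detect all departures of size $t$ grows roughly like $t^{-9.5}$, where $t^{-2}$ is attainable.

\subsection{Bell and Poisson families}
For the Bell family $v_k=B_k/k!$, where the Bell numbers satisfy $\log B_k=k(\log k-\log\log k-1+o(1))$ \citep[Chapter 6]{dB}. Thus (T) holds with $\ell(k)\sim\log\log k$. For the Poisson family it holds with $\ell(k)\sim\log k$. For every value of the mean, the detection rates are respectively
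$$n^{-\frac12+\frac{\log(1+\sqrt2)+o(1)}{\log\log\log n}}\qquad\text{and}\qquad n^{-\frac12+\frac{\log(1+\sqrt2)+o(1)}{\log\log n}} .$$
The loss with respect to $n^{-1/2}$ is smaller than any power of $n$ and larger than any power of $\log n$.

\section{Discussion}\label{sec:disc}

How much a p.g.f.\ on a real interval reveals about a count distribution near a given model is decided by the tail of the model alone. The modulus of continuity is almost linear for super-exponential tails, a power for exponential tails, and logarithmic for power tails. Theorem \ref{main} does not involve sampling, so it also converts a rate of convergence of real p.g.f.s in a discrete limit theorem into a rate in total variation, provided that the limit has an exponential moment.

For the test of \citet{DN} the consequences go in two directions. Its simplicity costs nothing in the detection rate over $\Delta$: the rate is not improved by the whole empirical p.g.f., nor by adding the empirical distribution function at finitely many points. On the other hand, for the Geometric and Borel families this common rate is far from $n^{-1/2}$, and restricting the alternatives to $\Delta$ does not improve it.

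These are asymptotic worst-case statements. They are compatible with the good power observed in simulations against standard alternatives, since the least favourable perturbations are oscillating ones, small on $[0,1]$ and much larger near $-1$. The exact power of the logarithm in Theorem \ref{main} and the sharp exponent for multivariate counts are left open.

\appendix
\section*{Appendix}

\begin{table}[h]
\centering
\caption{Rounded values of $\gamma(R_Q)$ from \eqref{gamma}. The detection rate is $n^{-\gamma(R_Q)/2+o(1)}$.}
\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Mean $\mu$ & 0.5 & 1 & 2 & 5 & 15\\
\midrule
shifted Borel & 0.135 & 0.061 & 0.023 & 0.005 & 0.0006\\
Geometric & 0.314 & 0.211 & 0.127 & 0.058 & 0.021\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
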